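# One Closable Project Can Rule Out Ordinally Efficient and Envy-Free Random Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider students who rank projects strictly and must each join one of them. If the admissible sizes of every project form an interval, given by a minimum and a maximum quota, an ordinally efficient and envy-free random assignment is known to exist. We prove that this domain is maximal. For every finite set of admissible sizes with a gap, there is a market with one such project and eight projects with ordinary quotas in which no random assignment has both properties. Existence can fail even in a classical market with maximum quotas only, once we add one project that takes two students or none. Deciding existence in such markets is NP-complete. In our examples, envy also stays bounded away from zero, among efficient assignments that treat equals equally, when the market and the quorum are replicated together.

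## 1 Introduction

This paper studies the random assignment of students to projects when a project may be cancelled. A minimum quota can be read in two ways. It may say that a project must run with at least a given number of students. It may instead be a *quorum*: the project either reaches that number or closes. Group dissertations, elective courses and sports teams are commonly subject to the second rule.

Our design goals are those of Bogomolnaia and Moulin (2001). Students report rankings, and lotteries are compared by first-order stochastic dominance. A random assignment is *ordinally efficient* if no feasible one dominates it. It is *envy-free* if each student's lottery dominates, for her, the lottery of anyone else.

Under the first reading these goals are compatible. Bojko (2020) extends the Probabilistic Serial (PS) mechanism to integer minimum quotas and shows that it remains ordinally efficient, envy-free and weakly strategy-proof. He raises the extension to closing projects and leaves it unresolved.

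We show that no extension to closing projects can keep the first two properties, whatever its incentives. There is a market with nine projects in which no ordinally efficient random assignment is envy-free. Eight of the projects have only a maximum quota, and the ninth takes two students or none.

The reason is not specific to closures. Suppose each project comes with a set of admissible sizes. Our main theorem says that a set can be added to the domain of minimum and maximum quotas without losing existence if and only if it is already an interval. Quorums of two or more, a requirement that enrolment be even, and the exclusion of a single intermediate size all destroy the guarantee.

We draw two further conclusions. First, one might hope for an algorithm that finds an efficient and envy-free lottery whenever there is one. Deciding existence is, however, NP-complete with a single closable project of any fixed quorum $q\ge2$. Second, one might hope that the problem fades in large markets. It need not if the quorum grows with the market, even when the quorum is an arbitrarily small fraction of the population.

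Section 2 reviews earlier work and Section 3 sets out the model. Section 4 contains the main theorem and its construction. Section 5 treats computation and large markets, Section 6 records two weaker guarantees that survive, and Section 7 concludes. Most proofs are in the appendix.

## 2 Related Literature

The PS mechanism was extended to hierarchies of maximum quotas by Budish et al. (2013) and to polymatroid constraints by Fujishige, Sano and Zhan (2018). Bojko (2020) and Sandholtz and Tai (2026) treat minimum quotas. These two papers are the closest to ours, and the positive half of our characterisation is their result. Balbuzanov (2022) and Aziz and Brandl (2022) give eating mechanisms that are ordinally efficient under essentially arbitrary constraints, without a general guarantee of envy-freeness. Our theorem shows that, under closures, no modification of these mechanisms can supply that guarantee.

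Project closures have mostly been studied for deterministic assignments. Monte and Tumennasan (2013) adapt serial dictatorship so that it remains efficient and strategy-proof. Cechlárová and Fleiner (2017) and Arulselvan et al. (2018) study Pareto efficient and maximum-weight matchings, respectively.

The impossibility theorems of Katta and Sethuraman (2006) for indifferences, Ashlagi, Saberi and Shameli (2020) for type-specific quotas, and Bojko (2020) for non-integer quotas all use an incentive axiom. Efficiency and envy-freeness alone are known to conflict when agents receive several objects: see Guo et al. (2020) and Kawase, Sumita and Yokoi (2022). In our markets each student receives one project, all students face the same constraints, and each constraint concerns the size of one project.

With known cardinal utilities the picture is different. Cole and Tao (2021) show that an efficient and envy-free lottery exists whenever feasibility is invariant under permuting the agents. Echenique, Erlanson and Vakarova (2026) obtain existence, and approximate incentive compatibility in large economies, for combinatorial assignment. The obstacle we find is therefore an ordinal one. For the large-market theory of ordinal mechanisms without closures, see Kojima and Manea (2010), Che and Kojima (2010) and Liu and Pycia (2016).

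## 3 The model

A market consists of a finite set $N$ of $n$ students, a finite set $P$ of projects, a strict ranking $\succ_i$ of $P$ for each student, and a finite non-empty set $K(p)\subseteq\mathbb N_0$ of *admissible sizes* for each project. An assignment places each student at one project. It is *feasible* if the number of students at each $p$ lies in $K(p)$. We consider only markets that have a feasible assignment.

A project is *ordinary* if $K(p)$ is an interval $\{l,\dots,u\}$. It has *only a maximum quota* if moreover $l=0$. It is *closable with quorum $q$* if $K(p)=\{0\}\cup\{q,\dots,u\}$ for some $u\ge q$.

A *random assignment* is a lottery over feasible assignments. We identify it with its row-stochastic matrix $R=[r_{ip}]$ and call such matrices *feasible*. For $S\subseteq N$ and $L\subseteq P$, write
$$R_i(L)=\sum_{p\in L}r_{ip},\qquad R(S,L)=\sum_{i\in S}R_i(L).$$

**Proposition 3.1** (Budish et al., 2013). *If all projects are ordinary, a row-stochastic matrix is feasible if and only if each column sum lies between the minimum and the maximum quota of its project.*

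### 3.1 Efficiency, incentives and fairness

An *upper set* of student $i$ is an initial segment of her ranking. We write $R_i\ sd(\succ_i)\ R'_j$ if $R_i(U)\ge R'_j(U)$ for every upper set $U$ of $i$. A matrix $R'$ *dominates* $R$ if $R'\ne R$ and $R'_i\ sd(\succ_i)\ R_i$ for all $i$. A feasible matrix $R$ is

- *ordinally efficient* if no feasible matrix dominates it;
- *envy-free* if $R_i\ sd(\succ_i)\ R_j$ for all $i,j$.

It *treats equals equally* if students with the same ranking have the same row. A mechanism maps preference profiles to feasible matrices. It is *weakly strategy-proof* if no misreport gives a student a different row that stochastically dominates her truthful one.

**Proposition 3.2** (Bojko, 2020; Sandholtz and Tai, 2026). *If all projects are ordinary, there is an ordinally efficient, envy-free and weakly strategy-proof mechanism.*

We use one standard observation repeatedly. Suppose an ordinally efficient $R$ is a mixture of feasible matrices. Then every component of positive weight is ordinally efficient, since improving that component would improve $R$. Hence every lottery that implements $R$ uses only Pareto efficient assignments. It also follows that the ordinally efficient matrices form a union of faces of the feasible polytope, and so a compact set.

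## 4 Random assignment with a gap in the admissible sizes

### 4.1 The main result

A natural idea is to decide first whether a project runs and then apply PS. This can be inefficient whichever decision is taken.

**Example 4.1.** There are four students and three projects, with $K(x)=\{0,1,2\}$, $K(a)=\{0,2\}$ and $K(o)=\{0,\dots,4\}$. Students 1 and 2 have the ranking $x\succ a\succ o$. Students 3 and 4 have the ranking $x\succ o\succ a$.

If $a$ is closed, PS gives everyone $\frac12x+\frac12o$. If $a$ must run, PS with minimum quotas gives everyone $\frac12x+\frac12a$. Both outcomes are dominated by the even lottery over the assignments $(a,a,x,x)$ and $(x,x,o,o)$.

In this example, randomising the closure gives an efficient and envy-free outcome. In general no lottery does.

**Theorem 4.2.** *For a finite non-empty set $K\subseteq\mathbb N_0$, the following are equivalent.*

1. *$K$ is an interval.*
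2. *An ordinally efficient, envy-free and weakly strategy-proof mechanism exists whenever each project is ordinary or has admissible set $K$.*
3. *An ordinally efficient and envy-free random assignment exists in every market in which each project is ordinary or has admissible set $K$.*

*If $K$ is not an interval, (3) fails in a market with one project with admissible set $K$ and eight ordinary projects.*

For closures, the other projects need no minimum quotas.

**Theorem 4.3.** *Let $u\ge q\ge2$. Each of the following classes contains a market with nine projects and no ordinally efficient and envy-free random assignment.*

1. *One project has admissible sizes $\{0\}\cup\{q,\dots,u\}$. The others have only maximum quotas, and one of them can take all students.*
2. *All projects are closable with the same quorum $q$.*

*Proof.* Appendix E. ∎

Both theorems rest on the following construction.

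### 4.2 The core market

Fix integers $c\ge0$ and $q\ge2$, and put $Q=c+q$. Let $m\equiv20\pmod{30}$ be large in terms of $Q$. The *core market* $\Gamma(c,q)$ has $n=3Qm$ students. Its nine projects are divided into three *tiers*,
$$T_1=\{w,x_1,y_1,z_1\},\qquad T_2=\{x_2,y_2,z_2\},\qquad T_3=\{a,o\}.$$
Every student ranks $T_1$ above $T_2$ and $T_2$ above $T_3$. Put $T=T_1\cup T_2$.

Each $p\in T$ must take exactly $s(p)$ students:

| $p$ | $w$ | $x_1$ | $y_1$ | $z_1$ | $x_2$ | $y_2$ | $z_2$ |
|---|---|---|---|---|---|---|---|
| $s(p)$ | $\frac{m+1}3$ | $(Q-1)m$ | $\frac{m-2}3$ | $\frac{m+1}3$ | $\frac{(3Q-2)(2m-1)}3$ | $\frac{2m-1}3$ | $\frac{2m-1}3$ |

Thus $T_1$ has $Qm$ seats, $T_2$ has $Q(2m-1)$ seats, and $Q$ students remain for $T_3$. Let $K(o)=\{0,\dots,q\}$. Let $K(a)$ be any set that contains $c$ and $c+q$ and nothing strictly between them. Every feasible assignment then follows one of two *scenarios*:

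- in scenario 0, the sizes of $(a,o)$ are $(c,q)$;
- in scenario 1, they are $(c+q,0)$.

Write $s^0$ and $s^1$ for the two size vectors. Seven rankings are used within the first two tiers:

| Ranking of $T_1$ | Students | Ranking of $T_2$ | Students |
|---|---|---|---|
| $A:\ w\succ x_1\succ y_1\succ z_1$ | $n_A=m+1$ | $E:\ x_2\succ y_2\succ z_2$ | $n_E=(3Q-2)m$ |
| $B:\ x_1\succ y_1\succ w\succ z_1$ | $n_B=3(Q-1)m$ | $F:\ y_2\succ z_2\succ x_2$ | $n_F=m$ |
| $C:\ y_1\succ x_1\succ w\succ z_1$ | $n_C=m-2$ | $G:\ z_2\succ y_2\succ x_2$ | $n_G=m$ |
| $D:\ z_1\succ y_1\succ x_1\succ w$ | $n_D=m+1$ | | |

A student is an *$a$-student* if she prefers $a$ to $o$, and an *$o$-student* otherwise. There are four large *groups*, named after their two rankings, and two individual students $d_Y$ and $d_Z$. We arrange them in three *classes*. The classes are only a device of the proof and play no part in the constraints.

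| Class | Members | Number | Of whom $o$-students |
|---|---|---|---|
| $N_X$ | group $AE$ | $m+1$ | $m/10$ |
| $N_X$ | group $BE$ | $3(Q-1)m-1$ | $m/10$ |
| $N_Y$ | group $CF$ | $m-2$ | $0$ |
| $N_Y$ | $d_Y$, with rankings $B$ and $F$ | $1$ | $0$ |
| $N_Z$ | group $DG$ | $m$ | $9m/10$ |
| $N_Z$ | $d_Z$, with rankings $D$ and $F$ | $1$ | $0$ |

The classes correspond to the *regions* $X=\{w,x_1,x_2\}$, $Y=\{y_1,y_2\}$ and $Z=\{z_1,z_2\}$. In both tiers, every group member has her favourite project in her own region. Counting seats gives
$$s(X)=|N_X|-(Q-1),\qquad s(Y)=|N_Y|=m-1,\qquad s(Z)=|N_Z|-1=m. \tag{4.1}$$

Put
$$t_1=\frac13,\qquad t_2=\frac{2m-1}{3m},\qquad t_3=\frac1{3m}.$$
Let $R^*$ give each student the share $t_k$ of her favourite project in $T_k$, for $k=1,2,3$. This matrix fills every project in $T$ exactly, and it is the outcome of PS when the gap in $K(a)$ is ignored. We will see that it is not feasible, and that every envy-free alternative is inefficient.

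**Proposition 4.4.** *For $m$ sufficiently large in terms of $Q$, the market $\Gamma(c,q)$ has no ordinally efficient and envy-free random assignment.*

### 4.3 Ordinal efficiency and envy-freeness

We begin with the feasible matrices of $\Gamma(c,q)$.

**Lemma 4.5.** *Let $0<\lambda<1$, and let $R$ be row-stochastic with column sums $(1-\lambda)s^0+\lambda s^1$. Then $R$ is feasible if and only if*
$$R(N\setminus S,L)\ \ge\ \lambda\,\bigl(s^1(L)-|S|\bigr) \tag{4.2}$$
*for all $S\subseteq N$ and all $L\subseteq P$ with $a\in L$ and $o\notin L$. If such an inequality binds, then $R(N\setminus S,L)+R(S,P\setminus L)\le q$.*

*Proof.* Appendix A. ∎

Two of these inequalities matter most. Define
$$f(R)=R(N_Y\cup N_Z,\ X\cup\{a\}),\qquad g(R)=R(N_Z,\ X\cup Y\cup\{a\}).$$
By (4.1), in scenario 1 the projects $X\cup\{a\}$ have one seat more than $N_X$ has students. The same is true of $X\cup Y\cup\{a\}$ and $N_X\cup N_Y$. If $\lambda$ is the probability of scenario 1, feasibility therefore requires
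$$f(R)\ge\lambda\quad\text{and}\quad g(R)\ge\lambda. \tag{4.3}$$
On the other hand,
$$f(R^*)=t_1+\tfrac{11m}{10}\,t_3=\tfrac7{10},\qquad g(R^*)=t_2+\bigl(\tfrac m{10}+1\bigr)t_3=\tfrac7{10}. \tag{4.4}$$

In the next three lemmas, $m$ is sufficiently large and $R$ is assumed to be ordinally efficient and envy-free.

**Lemma 4.6.** *$R$ agrees with $R^*$ on $T_3$. Consequently $\lambda=1-\frac{11}{30q}\ge\frac{49}{60}$.*

*Proof.* Appendix B. ∎

A *move* $(i:p\to p')$ is a matrix with entry $-1$ at $(i,p)$, entry $+1$ at $(i,p')$ and zeros elsewhere, where $p,p'\in T$, $r_{ip}>0$ and $p'\succ_i p$. An *exchange* is a non-empty sum $\Delta$ of moves whose column sums are all zero. For small $\theta>0$, the matrix $R+\theta\Delta$ is row-stochastic and dominates $R$. Only (4.3) can prevent it from being feasible.

**Lemma 4.7.** *Every exchange $\Delta$ satisfies at least one of the following: $f(\Delta)<0$ and $f(R)=\lambda$; or $g(\Delta)<0$ and $g(R)=\lambda$.*

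*Proof.* Appendix C. ∎

For $k=1,2$, let $f_k$ and $g_k$ be the contributions of the columns in $T_k$ to $f(R-R^*)$ and $g(R-R^*)$. The rankings are chosen so that envy-freeness leaves each tier essentially one way to depart from $R^*$.

**Lemma 4.8.**

1. *Either $R$ agrees with $R^*$ on $T_1$, or $g_1>f_1$ and there is an exchange $\Delta_1$ with $f(\Delta_1)=1$ and $g(\Delta_1)=-1$.*
2. *Either $R$ agrees with $R^*$ on $T_2$, or $f_2>g_2$ and there is an exchange $\Delta_2$ with $f(\Delta_2)=-1$ and $g(\Delta_2)=1$.*

*Proof.* Appendix D. ∎

*Proof of Proposition 4.4.* Suppose $R$ is ordinally efficient and envy-free. By (4.4) and Lemma 4.6,
$$f(R)=\tfrac7{10}+f_1+f_2,\qquad g(R)=\tfrac7{10}+g_1+g_2,\qquad \lambda>\tfrac7{10}.$$
There are four cases.

- If $R$ agrees with $R^*$ on both $T_1$ and $T_2$, it violates (4.3).
- If it differs only on $T_1$, then $g(R)>f(R)\ge\lambda$, so $\Delta_1$ contradicts Lemma 4.7.
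- If it differs only on $T_2$, then $f(R)>g(R)\ge\lambda$, so $\Delta_2$ contradicts Lemma 4.7.
- If it differs on both, then $\Delta_1+\Delta_2$ is an exchange on which $f$ and $g$ vanish. This again contradicts Lemma 4.7. ∎

*Proof of Theorem 4.2.* Proposition 3.2 shows that (1) implies (2), and (2) clearly implies (3). If $K$ is not an interval, it has consecutive elements $c$ and $c+q$ with $q\ge2$. Apply Proposition 4.4 with $K(a)=K$. ∎

## 5 Computation and large markets

### 5.1 Deciding existence

With one closable project, the feasible matrices are the mixtures of two polytopes of the kind in Proposition 3.1. Feasibility and ordinal efficiency of a given matrix can therefore be checked by linear programming. Deciding whether some efficient matrix is envy-free is nevertheless hard.

**Theorem 5.1.** *Fix $q\ge2$. It is NP-complete to decide whether a market has an ordinally efficient and envy-free random assignment, when one project has admissible sizes $\{0,q\}$ and all others have only maximum quotas.*

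*Proof.* Appendix F. ∎

The reduction adds to the core market a few students who could be drafted to complete the quorum. They can be drafted without envy exactly when a given instance of a known NP-complete problem has a solution.

### 5.2 Envy and incentives under replication

The *$\rho$-replica* of a market with ordinary and closable projects has $\rho$ copies of each student, with all quotas and quorums multiplied by $\rho$.

**Theorem 5.2.** *For every $\gamma>0$ there are $\varepsilon>0$ and a market with the following properties. One project is closable, with quorum at most $\gamma n$, and the other eight have only maximum quotas. For every $\rho\ge1$:*

1. *If $R$ is ordinally efficient in the $\rho$-replica and treats equals equally, then $R_j(U)\ge R_i(U)+\varepsilon$ for some students $i,j$ and some upper set $U$ of $i$.*
2. *Take any ordinally efficient mechanism for the $\rho$-replica that treats equals equally. At the replicated profile, some student has an upper set $U$ and a misreport that either raises her own probability of $U$ by at least $\varepsilon/2$, or lowers another student's probability of $U$ by at least $\varepsilon/2$.*

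*Proof.* Appendix G. ∎

Thus, among such mechanisms, the gain from manipulation and the influence of one student on the others cannot both vanish as the market grows. The step from (1) to (2) is the familiar link between envy and incentives in large markets (Jackson and Kremer, 2007; Azevedo and Budish, 2019).

## 6 Random assignment under weaker requirements

Existence returns if either goal is suitably relaxed. Call a lottery *committed* if, for each project, all sizes that occur lie in one interval of admissible sizes. Under closures with quorums of at least two, this means that the set of closable projects that run is fixed before the lottery is drawn.

**Proposition 6.1.** *In every market there is*

1. *an ordinally efficient $R$ such that $R_i\ sd(\succ_i)\ \frac1n\sum_jR_j$ for every student $i$;*
2. *an envy-free committed lottery that is not dominated by any committed lottery.*

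*Proof.* Appendix H. ∎

Both parts adapt known ideas. The fairness notion in (1) is an ordinal version of the per-capita criterion of Pazner (1977). Part (2) uses the leximin description of PS due to Bogomolnaia (2015), which Aziz and Brandl (2022) extend to convex constraints.

## 7 Conclusion

We determined which restrictions on the size of a project can be combined with ordinary quotas while guaranteeing an ordinally efficient and envy-free random assignment. They are exactly the intervals. In particular, a single project with a quorum of two can destroy existence, and it makes existence NP-complete to decide. A designer who allows closures can still guarantee efficiency with no envy of the average, or envy-freeness with efficiency among committed lotteries.

Several questions remain. Our markets have nine projects but many students, and we have not sought the smallest example. We do not know whether envy-freeness is always compatible with ex post efficiency under closures. Our characterisation also does not cover constraints that link the sizes of several projects.

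# Proofs

The students and projects of $\Gamma(c,q)$ are called *core* students and projects. Let $R$ be an envy-free matrix in which core students fill $T$ and receive only core projects. The sets $T_1$ and $T$ are upper sets of every core student, so each of them has $R_i(T_k)=t_k$ for $k=1,2,3$. Three facts follow.

- **(E1)** If $V$ is an initial segment of $i$'s ranking of one tier, then $R_i(V)\ge R_j(V)$ for all core students $i,j$.
- **(E2)** Core students with the same ranking of a tier have the same shares in that tier.
- **(E3)** For $k=1,2$, each core student holds at least $\frac1{10Q}$ of her favourite project $p$ in $T_k$. Indeed, by (E1) her share is at least $\frac{s(p)}{3Qm}\ge\frac{m-2}{9Qm}$, and $m\ge20$.

## A Lemma 4.5

By Proposition 3.1, $R$ is feasible if and only if $R=(1-\lambda)R^0+\lambda R^1$ with each $R^j$ row-stochastic with column sums $s^j$. Equivalently, there is a matrix $W$ with $0\le W\le R$, row sums $\lambda$ and column sums $\lambda s^1$.

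Form a network with an arc of capacity $\lambda$ from a source to each student, an arc of capacity $r_{ip}$ from $i$ to $p$, and an arc of capacity $\lambda s^1(p)$ from $p$ to a sink. The matrix $W$ exists if and only if there is a flow of value $\lambda n$. The cut with $S\cup L$ on the side of the sink has capacity
$$\lambda|S|+R(N\setminus S,L)+\lambda s^1(P\setminus L).$$
By the max-flow min-cut theorem, feasibility is equivalent to (4.2) for all $S$ and $L$.

Next, $s^1(L)=R(N,L)+(1-\lambda)(s^1(L)-s^0(L))$ and $R(N,L)-|S|=R(N\setminus S,L)-R(S,P\setminus L)$. Hence the left side of (4.2) minus its right side equals
$$(1-\lambda)R(N\setminus S,L)+\lambda R(S,P\setminus L)-\lambda(1-\lambda)\bigl(s^1(L)-s^0(L)\bigr).$$
This is automatically non-negative unless $a\in L$ and $o\notin L$. In that case $s^1(L)-s^0(L)=q$, and a binding inequality gives
$$\frac{R(N\setminus S,L)}{\lambda}+\frac{R(S,P\setminus L)}{1-\lambda}=q.$$
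The last claim follows. ∎

## B Lemma 4.6

We prove that every core student receives $t_3$ of her favourite project in $T_3$. We do so both in $\Gamma(c,q)$ and in the larger market $\Gamma^+$ of Appendix F. The facts needed about $\Gamma^+$, all established there independently of this lemma, are the following.

- We have $c=0$ and $K(a)=\{0,q\}$. All other projects have only maximum quotas. The quota of $p\in T$ is $s(p)$, and $o$ can take everyone.
- Core students rank the additional projects last, in a common order. Additional students prefer $o$ to $a$.
- In every Pareto efficient assignment, core students fill $T$, the other $q$ core students are at $a$ or $o$, and no additional student is at $o$.

In either market, scenario 0 means that $a$ has size $c$, and scenario 1 that it has size $c+q$. Assume $m\ge200Q^2$.

### Choosing a decomposition

Fix a lottery implementing $R$, and let $\lambda$ be the probability of scenario 1. Conditioning on the scenario gives $R=(1-\lambda)R^0+\lambda R^1$. We claim that the matrices $R^j$ of positive weight can be chosen with these properties:

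1. core students with identical preferences have identical rows in $R^j$;
2. $r^0_{io}\ge r_{io}$ and $r^1_{ia}\ge r_{ia}$ for every core student $i$;
3. $R^j(H,\{p\})\ge R(H,\{p\})-q$ for every set $H$ of core students and every $p\in T$.

If $\lambda\in\{0,1\}$, the only such matrix is $R$ itself and the claim is clear. Otherwise, keep the column sums and the non-core rows of $R^0$ and $R^1$ fixed, and choose the decomposition that minimises the Euclidean norm of $J=R^1-R^0$. Since $R^0=R-\lambda J$ and $R^1=R+(1-\lambda)J$, the minimiser is unique. It is therefore invariant under permutations of identical core students, which gives (1).

Regard the core rows of $J$ as a flow. There is an arc $i\to p$ of value $J_{ip}$ when this entry is positive, and an arc $p\to i$ of value $-J_{ip}$ when it is negative. Flow is conserved at every student and at every project in $T$. The net inflow at $a$ equals the net outflow at $o$ and lies in $[0,q]$.

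The flow has no directed cycle. Reducing it along a cycle would preserve all row and column sums, move entries of $R^0$ and $R^1$ towards those of $R$, and lower the norm. So the flow is a sum of simple paths from $o$ to $a$, of total value at most $q$. No arc enters $o$ or leaves $a$, which gives (2). At most $q$ units pass through any project, which gives (3).

Call $AE$, $BE$ and $DG$ the *mixed* groups. They contain all the $o$-students, and each contains at least $m/10$ $o$-students and at least $m/10$ $a$-students. Note that $\frac m{10}\cdot\frac1{10Q}-q\ge Q$. Hence (E3), (1) and (3) give:

4. if $p$ is the favourite project in $T_1$ of a mixed group, then in $R^j$ its $a$-students hold at least $Q$ of $p$ in total, so do its $o$-students, and each member holds a positive share of $p$.

Finally, let $M$ be a non-negative matrix with the row and column sums of $R^j$ and with support contained in that of $R^j$. Then $R^j=\theta M+(1-\theta)M'$ for some $\theta>0$ and some non-negative $M'$ with the same sums. By Proposition 3.1, both $M$ and $M'$ are lotteries over feasible assignments of scenario $j$. As $R$ is ordinally efficient, we obtain:

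5. every such $M$ is a lottery over Pareto efficient assignments of scenario $j$.

### No $a$-student receives $o$

Suppose one does. By (E2), all of them do. A Pareto efficient assignment of scenario 1 never places an $a$-student at $o$. In $\Gamma(c,q)$ this is because $o$ is empty. In $\Gamma^+$ there would be an additional student at $a$, and the two would gain by swapping. Hence $\lambda<1$, and (2) gives $r^0_{io}>0$ for every $a$-student.

Start from $R^0$. In each mixed group, let the $o$-students give all their shares of $o$ to the $a$-students, in return for the same amount of the group's favourite project in $T_1$. By (4) this is possible and does not enlarge the support. In the resulting matrix only $a$-students hold $o$. By (5), some Pareto efficient assignment of scenario 0 has $q$ $a$-students at $o$. Moving them to $a$ is a feasible Pareto improvement, a contradiction.

There are $11m/10$ $o$-students, so the $a$-students hold $Q-\frac{11}{30}$ of $a$ in total. The expected size of $a$ is $c+\lambda q$. Therefore $\lambda\ge1-\frac{11}{30q}\ge\frac{49}{60}$.

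### No $o$-student receives $a$

Suppose one does. By (E2) and (2), $r^1_{ia}>0$ for every $o$-student. Start from $R^1$. In each mixed group, let the $a$-students give all their shares of $a$ to the $o$-students, in return for the group's favourite project in $T_1$. Again (4) shows that this is possible within the support.

The only $a$-students who may still hold $a$ are the $m$ students in $N_Y\cup\{d_Z\}$. Together they hold at most $mt_3/\lambda=\frac1{3\lambda}<1$ of it. By (5), some Pareto efficient assignment of scenario 1 has no $a$-student at $a$. Everyone at $a$ then prefers $o$. Moving $q$ of them to $o$ is a feasible Pareto improvement, a contradiction.

Thus the core rows of $R$ agree with $R^*$ on $T_3$. In $\Gamma(c,q)$ this gives $c+\lambda q=Q-\frac{11}{30}$, as claimed. ∎

## C Lemma 4.7

We first identify the binding inequalities. Suppose (4.2) binds at $(S,L)$, where $a\in L$, $o\notin L$, and $L\cap T$ is neither empty nor all of $T$. We claim that it is one of the two inequalities in (4.3). Constants in $O(1/m)$ depend only on $Q$. By Lemma 4.6, $\lambda$ does not depend on $m$ and lies in $[\frac{49}{60},1)$.

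**The shape of $L$.** By Lemma 4.5,
$$\sum_{i\in N}\min\{R_i(L),\,1-R_i(L)\}\le q.$$
Each of the four groups has at least $m-2$ members. By (E2), their values of $R_i(L)$ differ by at most $t_3$. So in each group either $R_i(L)=O(1/m)$ for all members, or $R_i(L)=1-O(1/m)$ for all members. For large $m$, (E3) implies that the group's favourite projects in $T_1$ and $T_2$ are both outside $L$ in the first case and both inside $L$ in the second.

These pairs of favourites are $\{w,x_2\}$, $\{x_1,x_2\}$, $\{y_1,y_2\}$ and $\{z_1,z_2\}$. Hence each region is contained in $L$ or disjoint from it. Let $\xi,\eta,\zeta\in\{0,1\}$ indicate whether $X,Y,Z$, respectively, are contained in $L$.

**The shape of $S$.** By (E2), $d_Y$ has the shares of group $BE$ in $T_1$ and those of group $CF$ in $T_2$. Likewise $d_Z$ has the shares of $DG$ in $T_1$ and those of $CF$ in $T_2$. Therefore
$$R_{d_Y}(L)=\frac{\xi+2\eta}3+O(1/m),\qquad R_{d_Z}(L)=\frac{\zeta+2\eta}3+O(1/m).$$
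The slack in (4.2) is $\sum_{i\notin S}R_i(L)+\lambda|S|-\lambda s^1(L)$, and $S$ minimises it for the given $L$. So $i\in S$ if $R_i(L)>\lambda$, and $i\notin S$ if $R_i(L)<\lambda$. For large $m$, it follows that $S$ consists of the groups whose regions lie in $L$, together with $d_Y$ if $\xi=\eta=1$ and $d_Z$ if $\eta=\zeta=1$. By (4.1),
$$s^1(L)-|S|=Q-(Q-1)\xi+\eta-\xi\eta-\eta\zeta.$$

**The six cases.** The cases $(\xi,\eta,\zeta)=(1,0,0)$ and $(1,1,0)$ are the two inequalities in (4.3). In the other four, we bound $R(N\setminus S,L)$ from below. We count the shares of $a$ held by groups outside $S$, and the shares of $L$ held by $d_Y$ and $d_Z$ when they are outside $S$. By Lemma 4.6, the total share of $a$ is $Q-\frac{11}{15}$ for $N_X$, $\frac13+O(1/m)$ for $CF$, and $\frac1{30}$ for $DG$.

| $(\xi,\eta,\zeta)$ | Lower bound on $R(N\setminus S,L)$, up to $O(1/m)$ | Right side of (4.2) |
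|---|---|---|
| $(1,0,1)$ | $\frac13+\frac13+\frac13=1$ | $\lambda$ |
| $(0,1,0)$ | $Q-\frac{11}{15}+\frac1{30}+\frac23+\frac23=Q+1-\frac{11}{30}$ | $\lambda(Q+1)$ |
| $(0,0,1)$ | $Q-\frac{11}{15}+\frac13+\frac13=Q-\frac1{15}$ | $\lambda Q$ |
| $(0,1,1)$ | $Q-\frac{11}{15}+\frac23=Q-\frac1{15}$ | $\lambda Q$ |

Since $\lambda=1-\frac{11}{30q}$ and $Q\ge q$, the middle entry of each row exceeds the right entry by a positive amount independent of $m$. So none of these four inequalities binds for large $m$. This proves the claim.

**Exchanges.** Let $\Delta$ be an exchange for which neither alternative of the lemma holds. For small $\theta>0$, the matrix $R+\theta\Delta$ is row-stochastic, has the column sums of $R$ and satisfies (4.3). Inequalities (4.2) with $L\cap T\in\{\emptyset,T\}$ are unaffected by moves within $T$. All remaining inequalities are slack at $R$ by the claim. By Lemma 4.5, $R+\theta\Delta$ is feasible for small $\theta$. It dominates $R$, a contradiction. ∎

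## D Lemma 4.8

An exchange between two students of the same class changes neither $f$ nor $g$. By Lemma 4.7, no such exchange exists. Using (E2), write $A(p)$ for the share of $p$ held by each student with ranking $A$, and similarly for the other rankings.

### The first tier

The rankings $A,B,C$ all put $z_1$ last, and $B,C$ both begin with the set $\{x_1,y_1\}$. By (E1),
$$A(z_1)=B(z_1)=C(z_1)=:\alpha,\qquad B(w)=C(w)=:\omega.$$
Apply (E1) to the initial segments $\{z_1,y_1,x_1\}$ and $\{z_1,y_1\}$ of $D$, comparing with $C$. This gives
$$D(w)\le\omega,\qquad D(x_1)+D(w)\le C(x_1)+\omega. \tag{D.1}$$
Groups $AE$ and $BE$ belong to the same class, and so do $d_Y$ and group $CF$. As they have no exchange,
$$\omega\,\bigl(A(x_1)+A(y_1)\bigr)=0,\qquad B(y_1)\,C(x_1)=0. \tag{D.2}$$
For $p\in T_1$, the number $s(p)$ is $t_1$ times the number of students who rank $p$ first. So what those students hold elsewhere in the tier equals what the other students hold of $p$:
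$$n_A\bigl(A(x_1)+A(y_1)+\alpha\bigr)=(n_B+n_C)\,\omega+n_DD(w), \tag{D.3}$$
$$n_B\bigl(B(y_1)+\omega+\alpha\bigr)=n_AA(x_1)+n_CC(x_1)+n_DD(x_1), \tag{D.4}$$
$$n_C\bigl(C(x_1)+\omega+\alpha\bigr)=n_AA(y_1)+n_BB(y_1)+n_DD(y_1). \tag{D.5}$$

**Case 1:** $\omega=0$. By (D.1) and (D.3), $A(x_1)=A(y_1)=\alpha=0$. Only students with ranking $D$ hold $z_1$, so $D(z_1)=t_1$. Equation (D.4) becomes $n_BB(y_1)=n_CC(x_1)$, and both sides vanish by (D.2). Thus $R$ agrees with $R^*$ on $T_1$.

**Case 2:** $\omega>0$. By (D.2), $A(x_1)=A(y_1)=0$, and then (D.3) gives $\alpha>0$.

If $C(x_1)=0$, then (D.1) and (D.4) give $n_B(\omega+\alpha)\le n_D\,\omega$. This is impossible, since $n_B\ge3m>n_D$. Hence $C(x_1)>0$. Now (D.2) gives $B(y_1)=0$, and (D.5) gives $D(y_1)>0$.

Choose $i$ in group $DG$, $j$ in group $CF$ and $k$ in group $BE$. Then
$$\Delta_1=(i:y_1\to z_1)+(j:z_1\to w)+(k:w\to y_1)$$
is an exchange with $f(\Delta_1)=1$ and $g(\Delta_1)=-1$.

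In $T_1$, each student of $N_X$ holds exactly $\alpha$ outside $X$. The other classes take up what she leaves in $X$, so $f_1=|N_X|\,\alpha$. Students outside $N_Z$ hold $(|N_X|+|N_Y|)\,\alpha$ of $z_1$, and $N_Z$ holds the same amount of $T_1\setminus\{z_1\}$. Hence $g_1=(|N_X|+|N_Y|)\,\alpha>f_1$.

### The second tier

The rankings $F$ and $G$ put $x_2$ last, and $E$ puts $z_2$ last. By (E1),
$$F(x_2)=G(x_2)=:\beta,\qquad E(z_2)\le F(z_2).$$
Student $d_Z$ and group $DG$ belong to the same class, so $F(z_2)\,G(y_2)=0$. Counting the seats of $z_2$ and $y_2$ as before gives
$$m\bigl(G(y_2)+\beta\bigr)=mF(z_2)+n_EE(z_2), \tag{D.6}$$
$$m\bigl(F(z_2)+\beta\bigr)=mG(y_2)+n_EE(y_2). \tag{D.7}$$

**Case 1:** $F(z_2)=0$. Then $E(z_2)=0$. Equation (D.6) gives $G(y_2)=\beta=0$, and (D.7) gives $E(y_2)=0$. Thus $R$ agrees with $R^*$ on $T_2$.

**Case 2:** $F(z_2)>0$. Then $G(y_2)=0$. Equation (D.6) gives $\beta>0$, and (D.7) gives $E(y_2)>0$. Choose $k\in N_X$ and $j$ in group $CF$. Then
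$$\Delta_2=(k:y_2\to x_2)+(j:x_2\to z_2)+(d_Z:z_2\to y_2)$$
is an exchange with $f(\Delta_2)=-1$ and $g(\Delta_2)=1$.

The $2m$ students outside $N_X$ each hold $\beta$ of $x_2$, so $f_2=2m\beta$. Group $DG$ holds $m\beta$ of $\{x_2,y_2\}$, and $d_Z$ holds $t_2-F(z_2)$ of it. Under $R^*$ these amounts are $0$ and $t_2$. Hence $g_2=m\beta-F(z_2)<f_2$. ∎

## E Theorem 4.3

We keep the students and preferences of $\Gamma(0,q)$ and change the admissible sets. In both markets below, every assignment feasible in $\Gamma(0,q)$ remains feasible. We show that every Pareto efficient assignment fills $T$, and so is feasible in $\Gamma(0,q)$. An ordinally efficient and envy-free matrix would then have the same properties in $\Gamma(0,q)$, contrary to Proposition 4.4.

**Statement 1.** Give each $p\in T$ only the maximum quota $s(p)$. Let $o$ take any number of students, and let $K(a)=\{0\}\cup\{q,\dots,u\}$. Suppose $T$ has an empty seat. Then more than $q$ students are at $a$ or $o$. Either one of them is at $o$, or $a$ has more than $q$ students. In both cases one student can feasibly move to the empty seat, which she prefers.

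**Statement 2.** Let $K(p)=\{0\}\cup\{q,\dots,s(p)\}$ for $p\in T$, and let $K(a)=K(o)=\{0,q\}$. Suppose $T$ has an empty seat. Then both $a$ and $o$ run, and $T$ has exactly $q$ empty seats. Since $s(p)>q$ for large $m$, every project in $T$ runs. Closing $o$ and moving its students to the empty seats is a feasible Pareto improvement. ∎

## F Theorem 5.1

### Membership in NP

By Proposition 3.1, the feasible matrices are the sums $W^0+W^1$, where $(W^0,W^1,\lambda)$ ranges over a polytope $\Pi$ of polynomial size. Here $W^0,W^1\ge0$ have row sums $1-\lambda$ and $\lambda$, and they obey the quotas of the two scenarios multiplied by $1-\lambda$ and $\lambda$.

Suppose $R$ is ordinally efficient and envy-free. The smallest face of the feasible polytope that contains $R$ consists of ordinally efficient matrices, and its preimage is a face of $\Pi$. Intersect that face with the linear inequalities expressing envy-freeness. Any vertex of the intersection is a certificate of polynomial size. Its efficiency is checked by one linear programme: maximise the sum of all upper-set probabilities over feasible matrices that lower none of them.

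### The reduction

Saban and Sethuraman (2015) prove that the following problem is NP-complete. Given $k$ agents with strict rankings of $k$ houses, an agent $e$ and a house $h$, does serial dictatorship give $h$ to $e$ for some order of the agents? The outcomes of serial dictatorship are exactly the Pareto efficient matchings (Abdulkadiroğlu and Sönmez, 1998). Aziz et al. (2014) use the same problem in their study of ex post efficiency.

Given an instance, start from the market in Statement 1 of Appendix E with $u=q$. Its size depends only on $q$. We obtain $\Gamma^+$ by adding the following projects, all with only maximum quotas:

- the $k$ houses, with one seat each;
- a project $b_j$ with one seat for each agent $j$;
- a project $b_0$ with $q$ seats.

Core students rank these projects last, in a common order. We also add the following students:

- two *copies* of each agent $j$, with ranking
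$$b_j\succ\text{the houses in }j\text{'s order}\succ T\succ o\succ a\succ\text{the rest};$$
- $q$ *reserves*, with ranking
$$b_0\succ b_e\succ\text{the houses other than }h\succ o\succ a\succ\text{the rest}.$$

Unspecified orders are fixed arbitrarily, and $o$ can take all students.

Consider a Pareto efficient assignment. A student who is not at $a$ can move to any empty seat outside $a$, so she is not at a project she ranks below $o$. Hence core students are at core projects, and only reserves are at $b_0$. It follows that every reserve is at $b_0$ or $a$, and that only copies of $j$ can be at $b_j$.

The two copies of $j$ are never both at houses, since $b_j$ would then be empty. If a copy of $j$ were in $T\cup\{o\}$, the other copy would be at $b_j$. At most $k-1$ houses would then be occupied, and she could move to an empty one. So each copy of $j$ is at $b_j$, at a house or at $a$.

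Thus only core students are in $T\cup\{o\}$. If $T$ had an empty seat, more than $q$ core students would be at $a$ or $o$. One of them would be at $o$ and could take the seat. This establishes the facts about $\Gamma^+$ used in Appendix B.

### Statement only if

Suppose $R$ is ordinally efficient and envy-free in $\Gamma^+$, and fix a lottery implementing it. By Appendix B, the core $o$-students receive $T\cup\{o\}$ with probability one. Each copy ranks this set above $a$, so by envy-freeness she never receives $a$. In every assignment of the lottery, therefore, one copy of each agent $j$ is at $b_j$ and the other is at a house. The resulting matching of agents to houses is Pareto efficient.

Suppose none of these matchings gives $h$ to $e$. Then the copies of $e$ always receive projects that the reserves rank above $a$. By envy-freeness, the reserves never receive $a$ either. So the additional students never use a core project, and the core rows of $R$ are feasible and envy-free in $\Gamma(0,q)$.

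These rows are also ordinally efficient in $\Gamma(0,q)$. A dominating lottery could be drawn independently of the assignment of the additional students, and the result would dominate $R$. This contradicts Proposition 4.4. Hence some Pareto efficient matching gives $h$ to $e$.

### Statement if

Let $\nu$ be a Pareto efficient matching with $\nu(e)=h$. For $\sigma\in[0,1]$, define $R(\sigma)$ as follows:

- core students receive their rows of $R^*$;
- each copy of $j$ receives $\frac12b_j+\frac12\nu(j)$;
- each reserve receives $(1-\sigma)b_0+\sigma a$.

For $\sigma=\frac{11}{30q}$, column $a$ sums to exactly $q$ and all maximum quotas are respected. So this matrix is feasible by Proposition 3.1. Let $\sigma^*<\frac12$ be the least $\sigma$ for which $R(\sigma)$ is feasible, and put $R=R(\sigma^*)$.

**$R$ is envy-free.** Core students do not envy one another, since all have the same share of each tier and each spends it on her favourite project. Among core projects, additional students hold only $a$, with probability below $\frac12$. An upper set of a core student that contains $a$ also contains $T$, of which she holds more than $\frac12$. She holds any upper set containing an additional project with probability one.

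A copy of $j$ holds at least $\frac12$ of each of her upper sets. If the set lies within $b_j$ and the houses, nobody but the two copies of $j$ can hold more than $\frac12$ of it. Otherwise she holds it with probability one.

A reserve holds any upper set containing $a$ with probability one, and any other upper set with probability $1-\sigma^*>\frac12$. Of a set of the second kind, a core student holds at most $t_3$ and a copy of $j\ne e$ holds at most $\frac12$. A copy of $e$ also holds at most $\frac12$, because $\nu(e)=h$.

**$R$ is ordinally efficient.** Let $R'$ be feasible with $R'_i\ sd(\succ_i)\ R_i$ for all $i$. Each core student holds at least $t_1$ of her favourite project in $T_1$, and these shares exhaust $T_1$. She must then hold at least $t_2$ of her favourite in $T_2$, and these shares exhaust $T_2$. Her remaining share $t_3$ must be on her favourite in $T_3$. So the core rows are unchanged.

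Each copy of $j$ holds exactly $\frac12$ of $b_j$. Her other half is on houses at least as good as $\nu(j)$. Adding the house shares of the two copies of each agent gives a doubly stochastic $k\times k$ matrix. Every matching in its decomposition is at least as good as $\nu$ for all agents, and so equals $\nu$. Hence the rows of the copies are unchanged.

Each reserve holds at least $1-\sigma^*$ of $b_0$, and so at most $\sigma^*$ of $a$. In a lottery for $R'$, move every reserve who is not at $a$ to $b_0$, and then permute the reserves uniformly at random. This implements $R(\sigma')$, where $\sigma'$ is their average share of $a$. By minimality, $\sigma'=\sigma^*$. So each reserve holds exactly $\sigma^*$ of $a$, and $R'=R$. ∎

## G Theorem 5.2

Take the market in Statement 1 of Appendix E with $u=q=2$. Its quorum is the fraction $\frac1{3m}$ of the students, which is at most $\gamma$ for large $m$. Define the envy of a matrix as the maximum of $R_j(U)-R_i(U)$ over students $i,j$ and upper sets $U$ of $i$. This function is continuous. By Appendix E it is positive on the compact set of ordinally efficient matrices. Let $\varepsilon>0$ be its minimum there.

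**Statement 1.** Apply Proposition 3.1 to each scenario separately. Averaging the rows of the $\rho$ copies of each student turns a feasible matrix of the replica into a feasible matrix of the original market. Repeating each row $\rho$ times does the reverse.

A matrix $R$ that treats equals equally is thus the repetition of a feasible matrix $\bar R$. If $\bar R$ were dominated, then $R$ would be dominated too. So $\bar R$ is ordinally efficient, and its envy, which equals that of $R$, is at least $\varepsilon$.

**Statement 2.** Let $R$ be the outcome at the replicated profile, and take $i,j,U$ from Statement 1. Let $R'$ be the outcome when $i$ reports the ranking of $j$. Equal treatment gives $R'_i=R'_j$, so
$$\bigl(R'_i(U)-R_i(U)\bigr)+\bigl(R_j(U)-R'_j(U)\bigr)\ge\varepsilon.$$
One of the two terms is at least $\varepsilon/2$. ∎

## H Proposition 6.1

**Statement 1.** For a feasible $R$, let $\mathcal C(R)$ be the set of feasible $R'$ with $R'_i\ sd(\succ_i)\ \frac1n\sum_jR_j$ for all $i$. This set is non-empty, because permuting the students uniformly at random gives everyone the average row. It is a polytope whose defining inequalities depend on $R$ only through their right sides, and linearly so. It therefore varies continuously with $R$.

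Let $\Psi(R)$ be the set of matrices in $\mathcal C(R)$ that maximise the sum of all upper-set probabilities of all students. By Berge's maximum theorem and Kakutani's theorem, there is an $R\in\Psi(R)$. Any feasible matrix dominating $R$ would lie in $\mathcal C(R)$ and have a larger sum. So $R$ is ordinally efficient and has the required property.

**Statement 2.** By Proposition 3.1, the matrices of committed lotteries form a finite union of polytopes, each defined by bounds on column sums. Choose $R$ in this compact set so that the list of all upper-set probabilities, arranged in increasing order, is lexicographically largest. No committed lottery dominates $R$.

Suppose $R_j(U)>R_i(U)$ for an upper set $U$ of $i$. Among the projects in $U$ that $j$ holds with positive probability, let $p$ be the one she likes least. Let $p'\notin U$ be a project that $i$ holds with positive probability. Let $i$ give $j$ a small amount of $p'$ in return for the same amount of $p$. Column sums do not change, so the new matrix is still that of a committed lottery.

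No upper-set probability of $i$ falls, and $R_i(U)$ rises. An upper set of $j$ whose probability falls contains $p$. It therefore contains everything that $j$ holds in $U$, and had probability at least $R_j(U)>R_i(U)$. For a small enough trade the ordered list increases lexicographically, a contradiction. So $R$ is envy-free. ∎
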